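# A square-root law for fully quantum random access codes in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well $m$ quantum systems of dimension $d$ can be stored in $n$ such systems if only $k$ of them, chosen later at random, have to be retrieved. We show that the optimal entanglement fidelity $F$ satisfies $F^{1/2k}=(1+o(1))(1/d+\sqrt{n/m})$ as $d\to\infty$ and $k/n\to0$, uniformly in the rate $n/m$. For $k=1$ and any $n$, the error affects only the second summand. At rates $d^{-a}$ with $a>6$ and $d\to\infty$, random access is therefore cheaper than lossy compression, by a factor that grows linearly with $a$. For classical bits there is no such asymptotic saving. For qubits we prove that $-\log F$ is of order $k(m-n)/m$, for all values of the parameters.

## 1 Introduction

A *random access code* stores a long message in a short memory so that any requested position can be recovered fairly well. For classical messages the optimal tradeoff is known. To recover any one of $m$ bits with probability $p>1/2$ one needs $(1-h(p))m$ qubits, where $h$ is the binary entropy [Nay99]. Up to $O(\log m)$, this is achieved by a classical covering code, which reconstructs all positions at once [ANTV99]. Asymptotically, nothing is gained from the promise that only one position will be requested.

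In a *fully quantum random access code* (FQRAC) the message is quantum too [DFW15, DFR20]. An encoder maps $m$ qudits of dimension $d$ to $n$ qudits, and a decoder tries to return the $k$ qudits in a random set $S$. We write $F_d(m,n,k)$ for the optimal entanglement fidelity and $R=n/m$ for the rate. As an application of entropy accumulation, Dupuis, Fawzi and Renner [DFR20, Section 5.2] bounded the fidelity of qubit codes, for $k\le m-n+1$, by
$$2^{-k\left(\frac{m-n-k+1}{5m}\right)^2+3}. \tag{1}$$
The earlier bound of [DFW15] is stronger for large $k$, but has a prefactor of order $m$.

These bounds leave open what a good FQRAC looks like, and whether it can profit from random access. The obvious code keeps $n$ qudits and discards the others. For $k=1$ it has fidelity $R+(1-R)/d^2$: the probability that the requested qudit was kept is added to that of a lucky guess. Our main result is that, for the best code in high dimension, one must add the *amplitudes* instead:
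$$\sqrt{F_d(m,n,1)}=\frac1d+(1+o(1))\sqrt{\frac nm}\qquad(d\to\infty), \tag{2}$$
uniformly in $1\le n\le m$. We also prove a direct product version,
$$F_d(m,n,k)^{1/2k}=(1+o(1))\Bigl(\frac1d+\sqrt{\frac nm}\Bigr)\qquad(d\to\infty,\ k/n\to0). \tag{3}$$
Discarding is thus asymptotically optimal when $R\gg d^{-2}$. When $R\ll d^{-2}$, the best advantage over guessing is about $2\sqrt R/d$, which far exceeds $R$. It is attained by a quantum form of majority voting.

The usual entropy bounds do not give (2). In [DFW15, DFR20] the size of the code $C$ enters through inequalities of the form $H(M|C)\ge-n\ln d$, where $M$ is the reference system of the message. This inequality is also satisfied by $(m+n)/2$ maximally entangled pairs together with $(m-n)/2$ maximally mixed qudits, for which the fidelity exceeds $1/2$. The constraint $I(M:C)\le2n\ln d$, which underlies quantum information causality [Pit13], does give $F_d(m,n,1)\le R+o(1)$. At low rates, however, it only gives (2) with $R\ln d$ in place of $R$. Bounds from cloning are known for $n=1$ with free classical communication [SSEH22].

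We give two applications. The first concerns lossy quantum compression [DB02, DHW13], where a single decoder outputs all positions. At rate $R=d^{-a}$, with $a>4$ fixed and $d\to\infty$, a random access code needs only a fraction between $1/(a+1)$ and $2/(a-4)$ of the memory to match the best compression code. The second concerns qubits. There we replace (1) by $2^{-k(m-n)/(4m-2k)}$, whose exponent is optimal up to a factor of 8.

The proof of the upper bound in (3) has two steps. We first show that, in any state whatsoever, the retrieval fidelities of all $u$-element subsets of a moderately large set add up to at most about $n^u/u!$. This step uses the exact Rényi chain rule of [DFR20]. We then apply this estimate to each term of an operator expansion, and the terms combine as amplitudes. Expansions by degree were used for random access codes in [BRW08, DFW15]. Our passage to high moments follows a standard proof of level inequalities for Boolean functions [OD14].

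**Paper organisation:** Section 2 fixes notation. Section 3 proves the estimate for arbitrary states, and Section 4 states and proves the main theorem. Section 5 contains the applications and Section 6 some open problems. A moment calculation is deferred to Appendix A.

## 2 Preliminaries

### 2.1 Notation

All spaces are finite-dimensional, and entropies are in nats.

| Symbol | Definition |
|---|---|
| $M=M_1\cdots M_m$ | Reference qudits; $M_S$ denotes those in $S$ |
| $C$ | Code system, of dimension $d^n$ |
| $\Phi$, $\tau$ | Maximally entangled state of two qudits; maximally mixed state |
| $\varphi$ | Normalised trace |
| $\langle X,Y\rangle$, $\lVert X\rVert$ | $\varphi(X^\dagger Y)$ and the associated norm |
| $\mathcal E_S$ | Normalised partial trace over $M_S$, tensored with $\mathrm{id}_{M_S}$ |
| $W_g$, $g\in\mathbb Z_d^2$ | Weyl operators |
| $\ell$ | $\ln d$ |

We have $\Phi=d^{-2}\sum_g\overline{W_g}\otimes W_g$. Averaging over the Weyl operators of a system $B$ shows that
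$$\rho_{AB}\le(\dim B)^2\,\rho_A\otimes\tau_B. \tag{4}$$

The maps $\mathcal E_i$ are commuting orthogonal projections. Every operator $X$ on $MC$ therefore has an orthogonal decomposition
$$X=\sum_{T\subseteq\{1,\dots,m\}}X_T,\qquad X_T=\prod_{i\in T}(1-\mathcal E_i)\prod_{i\notin T}\mathcal E_i\,(X).$$
The *degree* of $X$ is the largest $|T|$ with $X_T\ne0$. Multiplication by an operator on $M_SC$ raises the degree by at most $|S|$.

### 2.2 Background on fully quantum random access codes

Encoders correspond, through their Choi states, to states $\rho_{MC}$ with $\rho_M=\tau$. A decoder for a set $U$ is a channel $\mathcal D_U$ from $C$ to $|U|$ qudits $\hat M_U$. We call
$$\Psi_U=(\mathcal I\otimes\mathcal D_U^\dagger)(\Phi^{\otimes U})$$
a *test for $U$*. It acts on $M_UC$ and satisfies $0\le\Psi_U\le\mathrm{id}$. The tests for $U$ form a convex set, and the only test for $\emptyset$ is the identity. For $U\subseteq S$,
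$$\mathcal E_{S\setminus U}(\Psi_S)=d^{-2|S\setminus U|}\,\Psi_{S,U}, \tag{5}$$
where $\Psi_{S,U}$ is the test for $U$ obtained by running $\mathcal D_S$ and discarding the other outputs.

**Definition 2.1.** $F_d(m,n,k)$ is the maximum of $\mathbb E_S\operatorname{tr}(\rho\Psi_S)$ over all encoders and tests, where $S$ is a uniformly random set of $k$ positions.

**Remark 2.2.** The definition in [DFR20] asks for squared fidelity $1-\varepsilon$ on every input. Maximally entangled inputs show that $1-\varepsilon\le F_d(m,n,k)$, so all our upper bounds apply to it. With shared randomness the two definitions agree. Apply a random permutation and independent random Weyl operators to the inputs, and undo them on the outputs. The resulting channel on $S$ is a mixture of Weyl conjugations in which the identity has weight $F_d(m,n,k)$.

### 2.3 Entropic quantities

For $\alpha>1$ we write the sandwiched conditional Rényi entropy in exponential form,
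$$Q_\alpha(A|B)_\rho=e^{(1-\alpha)H_\alpha(A|B)_\rho}=\operatorname{tr}\Bigl(\rho_B^{\frac{1-\alpha}{2\alpha}}\rho_{AB}\,\rho_B^{\frac{1-\alpha}{2\alpha}}\Bigr)^\alpha .$$
We need three standard facts; see [Bei13, FL13] and [DFR20, Appendix B].

1. Data processing gives $Q_\alpha(A|B)\le Q_\alpha(A|BY)$. If $Y$ is classical, the right-hand side is the average of $Q_\alpha(A|B)_{\rho_{|y}}$.
2. If a measurement of $B$ guesses a classical value $X$ with probability $P$, then $P^\alpha\le Q_\alpha(X|B)$. This is data processing for the event that the guess is correct, which has weight 1 under $\mathrm{id}_X\otimes\rho_B$.
3. The Araki–Lieb–Thirring inequality gives $Q_\alpha(A|B)_\rho\le\operatorname{tr}(\rho_{AB}^\alpha\rho_B^{1-\alpha})$.

We also use the following chain rule.

**Lemma 2.3** ([DFR20, Theorem 3.2]). *Let $\rho_{A_1A_2B}$ be a state. Let $\nu_{A_1B}$ be the state proportional to $(\rho_{A_1B}^{1/2}\rho_B^{(1-\alpha)/\alpha}\rho_{A_1B}^{1/2})^\alpha$, and let $\Gamma=\nu_{A_1B}^{1/2}\rho_{A_1B}^{-1/2}$. Then*
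$$Q_\alpha(A_1A_2|B)_\rho=Q_\alpha(A_1|B)_\rho\;Q_\alpha(A_2|A_1B)_{\Gamma\rho\Gamma^\dagger}.$$

The operator $\Gamma$ depends only on $\rho_{A_1B}$, and it is block diagonal in $A_1$ when $A_1$ is classical.

## 3 A direct product bound for arbitrary states

In this section the marginal on the reference qudits is unrestricted. Put
$$\beta=\ell^{-1/2},\qquad\alpha=1+\beta,\qquad K=\tfrac d2\,\ell^{-3/\beta},\qquad\gamma=\ell^{-3}+\bigl(\ell(\ln K-1)\bigr)^{\beta-1}.$$
We assume that $d$ is large enough for $\beta<1$ and $K>e$ to hold. Since $\ln K=(1-o(1))\ell$ and $\beta\ln\ell\to0$, we have
$$\gamma^{1/\alpha}=(1+o(1))\,\ell^{-2}. \tag{6}$$

**Lemma 3.1.** *Let $\omega$ be a state of $C$ and $q\ge n\ell^2$ qudits. Measure a uniformly random qudit $j$ in a Haar random basis, with outcome $X_j$. Then $\mathbb E\,Q_\alpha(X_j|C)\le\gamma$, where the average is over $j$ and the basis.*

*Proof.* Measure all the qudits in independent random bases $\Theta$. By Fact 1, it suffices to prove the bound after conditioning on $X_1^{j-1}$.

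Fix $j$, the bases and these earlier outcomes. Let $P(x)$ be the resulting distribution of $X_j$. Write the conditional states of $C$ and their average in diagonal form,
$$\omega_x=\sum_a\lambda_{xa}|e_{xa}\rangle\langle e_{xa}|,\qquad\bar\omega=\sum_b\mu_b|f_b\rangle\langle f_b|.$$
Following Nussbaum and Szkoła [NS09], draw $(x,a,b)$ with probability $P(x)\lambda_{xa}|\langle e_{xa}|f_b\rangle|^2$. Set $L=\lambda_{xa}/\mu_b$ and $P=P(x)$. Then
$$Q_\alpha(X_j|C)\le\mathbb E(PL)^\beta,\qquad\mathbb E\ln L=I(X_j:C),\qquad\mathbb E L^{-1}\le1,\qquad\mathbb E\,PL\le1.$$
The first relation is Fact 3. The last holds because $\mathbb E\,PL=\sum_x\operatorname{tr}[(P(x)\omega_x)^2\bar\omega^{-1}]$ and $P(x)\omega_x\le\bar\omega$.

From now on, average also over the data that we fixed. The $j$th basis is independent of the conditional state on which it acts. A Haar random basis has mean collision probability at most $2/(d+1)$, so $\mathbb EP\le2/d$. The chain rule for mutual information gives
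$$\mathbb E\ln L=\frac1q\,I(X_1^q:C|\Theta)\le\frac{n\ell}q\le\frac1\ell .$$
The variable $\ln L+L^{-1}-1$ is non-negative, and it is at least $\ln K-1$ when $L\ge K$. Hence $\Pr[L\ge K]\le1/(\ell(\ln K-1))$. We apply Jensen's inequality on the event $L<K$ and Hölder's inequality on its complement:
$$\mathbb E(PL)^\beta\le(K\,\mathbb EP)^\beta+(\mathbb E\,PL)^\beta\Pr[L\ge K]^{1-\beta}\le\gamma.\qquad\square$$

**Theorem 3.2.** *There are numbers $c_d\ge1$, with $c_d\to1$, such that the following holds for all large $d$. Let $|T|\le n(\ell^2+1)$ and $u\le n$. Then any tests $\Psi_U$ satisfy*
$$\sum_{U\subseteq T,\ |U|=u}\Psi_U\le\frac{(c_dn)^u}{u!}\,\mathrm{id}.$$

*Proof.* Adding qudits and tests only increases the sum, so we may assume $|T|=\lceil n\ell^2\rceil+n$. Fix a state $\omega$ of $M_TC$. Choose $u$ distinct positions of $T$ at random, one after another, and measure each in a Haar random basis. For fixed choices of positions and bases, let $q_s$ be the value of $Q_\alpha$ for the first $s$ outcomes conditioned on $C$. Thus $q_0=1$.

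Fix the first $s<u$ choices. We apply Lemma 2.3 with $A_1$ the first $s$ outcomes, $A_2$ the next outcome, and $B=C$. The operator $\Gamma$ does not depend on the next choice and commutes with the next measurement, so we may apply it first. This gives a state of $A_1$, $C$ and at least $n\ell^2$ unmeasured qudits, which is classical on $A_1$.

Lemma 3.1 applies to this state for each value of $A_1$. By Fact 1, the average of $q_{s+1}$ over the next choice is then at most $\gamma q_s$. Therefore $\mathbb E q_u\le\gamma^u$.

Let $U$ be the set of measured positions. One can guess all $u$ outcomes by running $\mathcal D_U$ and measuring in the complex conjugate bases. This succeeds with probability at least $\operatorname{tr}(\omega\Psi_U)$. Fact 2 and Jensen's inequality give $\mathbb E_U\operatorname{tr}(\omega\Psi_U)\le\gamma^{u/\alpha}$.

There are at most $(n(\ell^2+2))^u/u!$ sets $U$, and $\omega$ was arbitrary. By (6), we can take $c_d=\max\{1,(\ell^2+2)\gamma^{1/\alpha}\}$. $\square$

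## 4 The square-root law

**Theorem 4.1.** *There are numbers $\delta_d\to0$ such that, for all large $d$ and all $1\le k\le n\le m$,*
$$(1-\delta_d)\sqrt{1-\tfrac{k-1}n}\,\Bigl(\frac1d+\sqrt{\frac nm}\Bigr)\le F_d(m,n,k)^{1/2k}\le(1+\delta_d)\Bigl(\frac1d+\sqrt{\frac n{m-k+1}}\Bigr). \tag{7}$$
*For $k=1$, moreover,*
$$\Bigl|\sqrt{F_d(m,n,1)}-\frac1d-\sqrt{\frac nm}\Bigr|\le\delta_d\sqrt{\frac nm}. \tag{8}$$

The parameters $m$, $n$ and $k$ may depend on $d$ in any way. In particular, (8) determines the advantage over guessing even when it is much smaller than $d^{-2}$.

We derive the theorem from two propositions. The first, which gives the upper bounds, controls the average test on operators of low degree.

**Proposition 4.2.** *Let $d$ be large, $k\le n\le m$, $G=\mathbb E_S\Psi_S$ and $b=\sqrt{c_dn/(m-k+1)}$. If $\|X\|=1$ and $X$ has degree at most $\Delta=n(\ell^2+1)$, then*
$$0\le\langle X,GX\rangle\le(1/d+b)^{2k}. \tag{9}$$
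*For $k=1$ we also have*
$$|\langle X,(G-d^{-2})X\rangle|\le b^2+2b/d. \tag{10}$$

*Proof.* For $U\subseteq S$ with $|U|=u$, put $X_{S,U}=\sum_{T:\,T\cap S=U}X_T$. This operator acts trivially on $M_{S\setminus U}$. By (5),
$$\langle X_{S,U},\Psi_SX_{S,U}\rangle=d^{-2(k-u)}\langle X_{S,U},\Psi_{S,U}X_{S,U}\rangle .$$
Distinct sets $T$ in the sum differ outside $S$, and multiplication by $\Psi_{S,U}$ commutes with $\mathcal E_i$ for $i\notin S$. The cross terms therefore vanish. After adding non-negative terms we obtain
$$\|\Psi_S^{1/2}X_{S,U}\|^2\le d^{-2(k-u)}\sum_{T\supseteq U}\langle X_T,\Psi_{S,U}X_T\rangle .$$

Now generate $S$ as a random ordered tuple. For a fixed $J\subseteq\{1,\dots,k\}$ of size $u$, let $U=S_J$ be the set of entries indexed by $J$. This set is uniformly distributed. The average of $\Psi_{S,U}$ given $U$ is a test $\bar\Psi_U$. Applying Theorem 3.2 to each $T$ gives
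$$\mathbb E_S\|\Psi_S^{1/2}X_{S,S_J}\|^2\le\frac{d^{-2(k-u)}}{\binom mu}\sum_T\Bigl\langle X_T,\sum_{U\subseteq T,\,|U|=u}\bar\Psi_UX_T\Bigr\rangle\le d^{-2(k-u)}b^{2u}.$$
Since $X=\sum_JX_{S,S_J}$, the triangle inequality yields
$$\langle X,GX\rangle^{1/2}=\bigl(\mathbb E_S\|\Psi_S^{1/2}X\|^2\bigr)^{1/2}\le\sum_Jd^{-(k-|J|)}b^{|J|}=(1/d+b)^k.$$
This proves (9) and the upper half of (10).

For the lower half, let $k=1$. The term with $J=\emptyset$ has mean squared norm $d^{-2}\,\mathbb E_i\|\mathcal E_iX\|^2$, which lies between $d^{-2}(1-\Delta/m)$ and $d^{-2}$. The other term has mean squared norm at most $b^2$. Expanding the square gives
$$\langle X,GX\rangle\ge\frac1{d^2}-\frac\Delta{md^2}-\frac{2b}d .$$
Finally, $\Delta/(md^2)\le b^2$ because $\ell^2+1\le d^2$. $\square$

The second proposition supplies a code that stores $N$ qudits in one. It is an analogue of the classical majority code [ALMO08], and is closely related to the quantum majority vote of [BLMMO23]. The operator in its proof is familiar from port-based teleportation [IH08].

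**Proposition 4.3.** *Fix $\theta_0>0$. As $d\to\infty$, uniformly over $N$ with $d/\sqrt N\le\theta_0$, there is a code from $N$ qudits to one qudit that retrieves each position with fidelity at least*
$$\frac1{d^2}+(1-o(1))\Bigl(\frac1N+\frac2{d\sqrt N}\Bigr).$$

*Proof.* The decoder outputs $C$, whichever position is requested. An encoder $\rho$ then has average fidelity $d^{-2}+\operatorname{tr}(\rho Z)/(d\sqrt N)$, where
$$Z=\frac d{\sqrt N}\sum_{i=1}^N\bigl(\Phi_{M_iC}-d^{-2}\bigr). \tag{11}$$
By compactness it suffices to consider sequences along which $d/\sqrt N\to\theta\in[0,\theta_0]$. We have to achieve $\operatorname{tr}(\rho Z)\ge\theta+2-o(1)$.

The operator $Z$ commutes with permutations of the $M_i$ and with $\overline V^{\otimes N}\otimes V$ for every unitary $V$. Let $\Pi_\lambda$ be the isotypic projectors of the permutation action on $M$. By Schur–Weyl duality, an operator on $M$ that commutes with all permutations and all $\overline V^{\otimes N}$ is a linear combination of the $\Pi_\lambda$.

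Restrict $Z$ to the range of $\Pi_\lambda\otimes\mathrm{id}_C$. Let $\mu_\lambda$ be its eigenvalue distribution there, $z_\lambda$ its largest eigenvalue, and $P_\lambda$ the corresponding eigenprojector. Then $\operatorname{tr}_CP_\lambda$ is a multiple of $\Pi_\lambda$. Hence
$$\rho=\sum_\lambda\varphi(\Pi_\lambda)\,\frac{P_\lambda}{\operatorname{tr}P_\lambda}$$
is a permutation-invariant state with $\rho_M=\tau$. If $\lambda$ is drawn with probability $\varphi(\Pi_\lambda)$, then $\operatorname{tr}(\rho Z)=\mathbb Ez_\lambda$.

By the same symmetry,
$$Z_p:=\frac1d\operatorname{tr}_CZ^p=\sum_\lambda\Bigl(\int x^p\,d\mu_\lambda\Bigr)\Pi_\lambda .$$
As $Z_1=0$, every $z_\lambda$ is non-negative. Lemma A.1 shows that $\varphi(Z_p)\to m_p$ and $\varphi(Z_p^2)\to m_p^2$, where the $m_p$ are the moments of a compactly supported law whose support has right endpoint $\theta+2$.

Each moment of $\mu_\lambda$ thus converges in probability to $m_p$. So $\mu_\lambda$ converges weakly, in probability, to that law. For every $\eta>0$, the probability that $z_\lambda\ge\theta+2-\eta$ therefore tends to one. Since $z_\lambda\ge0$, the claim follows. $\square$

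*Proof of Theorem 4.1.* We begin with the upper bounds. Let $(G',\Lambda)$ be either $(G,(1/d+b)^{2k})$ or, when $k=1$, $(G-d^{-2},\,b^2+2b/d)$. Left multiplication by $G'$ is self-adjoint. By Proposition 4.2, its compression to the operators of degree at most $\Delta$ has norm at most $\Lambda$.

Let $s=\lceil n\ell^2/k\rceil$. The operators $\mathrm{id},G',\dots,G'^s$ all have degree at most $sk\le\Delta$, so $\|G'^s\|\le\Lambda^s$. By (4), every encoder satisfies $\rho\le d^{2n}\tau_{MC}$. Hence
$$|\operatorname{tr}\rho G'|^{2s}\le\operatorname{tr}\rho G'^{2s}\le d^{2n}\|G'^s\|^2\le d^{2n}\Lambda^{2s},$$
which gives $|\operatorname{tr}\rho G'|\le e^{k/\ell}\Lambda$. The first choice of $G'$ proves the upper bound in (7). The second gives $F_d(m,n,1)\le(1/d+e^{1/\ell}b)^2$, which proves the upper bound in (8).

For the lower bounds, fix a large constant $\theta_0$. If $d\sqrt R\ge\theta_0$, keep $n$ qudits and discard the others. Then
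$$F_d(m,n,k)\ge\binom nk\Big/\binom mk\ge\Bigl(\frac{n-k+1}m\Bigr)^k.$$
Since $1/d\le\sqrt R/\theta_0$, both lower bounds hold with error $1/\theta_0$.

If $d\sqrt R<\theta_0$, form $n$ blocks of $N=\lfloor m/n\rfloor$ positions. Here $d/\sqrt N\le\sqrt2\,\theta_0$, and $nN/m\to1$ uniformly as $d\to\infty$. Encode each block by Proposition 4.3, with fidelity $f$, and guess the remaining positions. For $k=1$,
$$F_d(m,n,1)-d^{-2}\ge\frac{nN}m\,(f-d^{-2})\ge(1-o(1))\bigl(R+2\sqrt R/d\bigr),$$
which gives (8). For general $k$, the requested positions lie in $k$ distinct blocks with probability at least $((n-k+1)N/m)^k$. In that event the fidelity is $f^k$, which gives (7). Letting first $d$ and then $\theta_0$ tend to infinity completes the proof. $\square$

## 5 Applications

### 5.1 Sample application: Random access versus lossy compression

In a *compression code*, the $m$ single-position decoders are the marginals of one channel from $C$ to $\hat M_1\cdots\hat M_m$. Let $F^{\mathrm{all}}_d(R)$ be the supremum of the average single-position fidelity over all such codes with $n\le Rm$. The code of Proposition 4.3 is not of this form, since its qudit cannot be copied to all $N$ outputs.

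For $R=d^{-a}$ with $a>2$, Theorem 4.1 shows that random access achieves an advantage of $(1+o(1))\,2\sqrt R/d$ over guessing. The next theorem compares compression with this value.

**Theorem 5.1.** *Fix $a>4$ and let $R=d^{-a}$. As $d\to\infty$,*
$$\sqrt{\frac1{a+1}}-o(1)\le\frac{F_d^{\mathrm{all}}(R)-d^{-2}}{2\sqrt R/d}\le\sqrt{\frac2{a-4}}+o(1).$$

By (8), the smallest rate at which random access reaches fidelity $F^{\mathrm{all}}_d(R)$ therefore lies asymptotically between $R/(a+1)$ and $2R/(a-4)$.

*Proof.* For the lower bound, apply to each qudit the amplitude damping channel with Kraus operators
$$|0\rangle\langle0|+\sqrt t\sum_{j\ne0}|j\rangle\langle j|\qquad\text{and}\qquad\sqrt{1-t}\,|0\rangle\langle j|\quad(j\neq0).$$
Its entanglement fidelity is $(1+(d-1)\sqrt t)^2/d^2$, and its output on $\tau$ has entropy at most $t\ln(ed/t)$. For $t=(1-\eta)R/(a+1)$, with $\eta>0$ fixed and $d$ large, this entropy is below $R\ell$. Schumacher compression [Sch95] of the outputs, with $m\to\infty$, proves the bound.

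For the upper bound, put $r=R\ell$. Dilate the encoder and decoder to isometries. This gives a pure state on $AB$, where $A$ consists of $M$ and the encoder's environment, and $B$ consists of $\hat M$ and the decoder's environment. We have $H(A)\le mr$.

We use conditioning to weaken correlations, as in [BH16]. For each $j$, choose a uniformly random $W_g$ and measure $\hat M_j$ in an eigenbasis of it. Let $Y_j$ record $g$ and the outcome. Pick $i$ uniformly, put $y=(i,Y_1^{i-1})$, and let $\psi^y$ be the pure state after the first $i-1$ measurements. Define
$$\omega=\bigoplus_yp_y\,\psi^y_{M_iB},\qquad\sigma=\bigoplus_yp_y\,\tau\otimes\psi^y_B .$$
We have $I(Y_1^m:A)\le mr$. Since the $M_i$ are independent, we also have $\sum_iI(M_i:C)\le I(M:C)\le2mr$. The chain rule and data processing give
$$\mathbb E_y\,I(Y_i:A)_{\psi^y}\le r,\qquad D(\omega\|\sigma)\le2r. \tag{12}$$
Relative entropy dominates squared Hellinger distance, so every $0\le T\le\mathrm{id}$ satisfies
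$$\sqrt{\operatorname{tr}\omega T}\le\sqrt{\operatorname{tr}\sigma T}+\sqrt{2r}. \tag{13}$$

Let $\xi_y=\psi^y_{\hat M_i}$ and $V_g=W_g-\operatorname{tr}(\xi_yW_g)$. Consider the centred test
$$J=\bigoplus_y\Bigl(\Phi_{M_i\hat M_i}-\frac{\xi_y^{\mathsf T}}d\otimes\mathrm{id}\Bigr)=\bigoplus_y\frac1{d^2}\sum_g\overline{W_g}\otimes V_g .$$
By (13) with $T=\bigoplus_y\xi_y^{\mathsf T}\otimes\mathrm{id}$, the fidelity $F$ of the code obeys
$$F\le\operatorname{tr}\omega J+\frac1d\bigl(d^{-1/2}+\sqrt{2r}\bigr)^2=\operatorname{tr}\omega J+d^{-2}+o(\sqrt R/d). \tag{14}$$

It remains to bound $\operatorname{tr}\omega J$. Let $\omega_s=(1-s)\sigma+s\omega$ for $0\le s<1$. Orthogonality of the Weyl operators gives $\operatorname{tr}\sigma J=0$ and $\operatorname{tr}\sigma J^2\le d^{-2}$. Since $J^2\le\mathrm{id}$, (13) implies
$$\operatorname{tr}\omega_sJ^2\le v_0:=(1/d+\sqrt{2r})^2 .$$

Next write $\zeta=\psi^y_B$, and let $\|\cdot\|_1$ be the unnormalised trace norm. As $\psi^y$ is pure, $\|\sqrt\zeta V_g\sqrt\zeta\|_1=\|\operatorname{tr}_B(V_g\psi^y)\|_1$. The operator on the right equals $\sum_zp_zw_z(\psi^y_{A|z}-\psi^y_A)$, where $z$ is the outcome of the measurement of $W_g$ and $w_z$ is its eigenvalue. By Pinsker's inequality and (12), its trace norm is at most $\sqrt{2r}$ on average over $y$ and $g$. Since $\|V_g\|_\infty\le2$,
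$$\operatorname{tr}(\sqrt\sigma J\sqrt\sigma J)=d^{-4}\,\mathbb E_y\sum_g\operatorname{tr}(V_g^\dagger\sqrt\zeta V_g\sqrt\zeta)\le\frac{2\sqrt{2r}}{d^2}.$$
By (4) we have $\omega_s\le d^2\sigma$, and hence $\sqrt{\omega_s}\le d\sqrt\sigma$. It follows that
$$\operatorname{tr}(\sqrt{\omega_s}J\sqrt{\omega_s}J)\le v_1:=2\sqrt{2r}.$$

The function $v(u)=\operatorname{tr}(\omega_s^uJ\omega_s^{1-u}J)$ is log-convex and symmetric about $u=1/2$. For large $d$ we have $v_1<v_0$, so
$$\int_0^1v(u)\,du\le\int_0^1v_0^{1-t}v_1^t\,dt\le\frac{v_0}{\ln(v_0/v_1)}. \tag{15}$$

Finally, let $f(s)=D(\omega_s\|\sigma)$, so that $f(0)=f'(0)=0$. Work in an eigenbasis of $\omega_s$ on its support, with eigenvalues $\lambda_j$, and put $\Lambda_{jl}=\int_0^1\lambda_j^u\lambda_l^{1-u}du$. Then
$$f''(s)=\sum_{j,l}\frac{|(\omega-\sigma)_{jl}|^2}{\Lambda_{jl}},\qquad\int_0^1v(u)\,du=\sum_{j,l}\Lambda_{jl}|J_{jl}|^2 .$$
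The Cauchy–Schwarz inequality and (15) give $f''(s)\ge(\operatorname{tr}\omega J)^2\ln(v_0/v_1)/v_0$. We integrate twice and use $f(1)\le2r$ to obtain
$$(\operatorname{tr}\omega J)^2\le\frac{4rv_0}{\ln(v_0/v_1)}=(1+o(1))\,\frac{4R}{d^2}\cdot\frac2{a-4}.$$
Here we used $v_0=(1+o(1))d^{-2}$ and $\ln(v_0/v_1)=(a/2-2+o(1))\ell$. Inserting this in (14) completes the proof. $\square$

### 5.2 Sample application: Codes for qubits

Theorem 4.1 does not cover $d=2$. For qubits, however, the decomposition by degree can be combined with hypercontractivity, a tool first applied to random access codes for classical messages in [BRW08]. A related result for compression codes with free classical communication is the exact rate obtained in [Fan26].

**Theorem 5.2.** *For all $1\le k\le m$ and $0\le n\le m$,*
$$2^{-2k(m-n)/m}\le F_2(m,n,k)\le2^{-k(m-n)/(4m-2k)}.$$
*The upper bound holds even if the code may also store unlimited classical information.*

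*Proof.* Keeping $n$ qubits gives fidelity $\mathbb E\,4^{-j}$, where $j$ is the number of requested qubits that were discarded. Jensen's inequality gives the lower bound.

For the upper bound, condition on the classical information and decompose the state of $MC$ into pure states. It suffices to treat one pure state $\psi$ with arbitrary decoders. Its marginal $\omega=\psi_M$ has rank at most $2^n$. Put $X=2^{m/2}\sqrt\omega$, so that $\|X\|=1$.

Dilate the decoder for $S$ to an isometry. Its fidelity $f_S$ is the squared overlap of the output with a unit vector of the form $|\Phi\rangle^{\otimes S}\otimes|\chi\rangle$. The marginal $\sigma$ of this vector on $M$ has the form $\tau_{M_S}\otimes\sigma'$. Monotonicity of the fidelity, Hölder's inequality and the Cauchy–Schwarz inequality give
$$f_S\le\|\sqrt\omega\sqrt\sigma\|_1^2\le\operatorname{tr}(\sqrt\omega\sqrt\sigma)=\operatorname{tr}\bigl(\mathcal E_S(\sqrt\omega)\sqrt\sigma\bigr)\le\|\mathcal E_SX\| .$$
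This is a form of the Barnum–Knill bound [BK02].

The hypercontractive inequality for qubits [MO10, Kin14] states that, for Hermitian $X$ and $1\le p\le2$,
$$\sum_T(p-1)^{|T|}\|X_T\|^2\le\varphi(|X|^p)^{2/p}.$$
A fixed set $T$ is disjoint from $S$ with probability at most $(1-k/m)^{|T|}$. With $p=2-k/m$ we therefore get
$$(\mathbb E_Sf_S)^2\le\mathbb E_S\|\mathcal E_SX\|^2\le\varphi(X^p)^{2/p}\le(2^{n-m})^{2/p-1}.$$
The last step is Hölder's inequality on the support of $X$. Since $2/p-1=k/(2m-k)$, this is the claim. $\square$

## 6 Conclusions

In high dimension, the fidelity of the best FQRAC is obtained by adding the amplitude of guessing a qudit to that of storing it. The cross term between the two dominates at low rates. Compression codes realise only a small part of it when the rate is a large negative power of $d$.

Several questions remain. Our error terms vanish slowly with $d$, and we have not determined the exact tradeoff in any fixed dimension. Theorem 4.1 is not asymptotically sharp when $k$ is comparable to $n$. The constants in Theorems 5.1 and 5.2 also leave gaps. In particular, we do not know whether amplitude damping is asymptotically optimal in Theorem 5.1.

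## Appendix A Moments of the majority operator

The appearance of the Marchenko–Pastur law in Schur–Weyl duality goes back to Biane [Bia01]. We give a direct calculation of the version needed above.

For $\theta\ge0$, let $m_p=\sum_\pi\theta^{p-2|\pi|}$, summed over the non-crossing partitions $\pi$ of $\{1,\dots,p\}$ without singletons. These are the moments of the law with mean zero and free cumulants $\theta^{j-2}$ for $j\ge2$ [NiS06, Lectures 11 and 12]. For $\theta=0$ this is the standard semicircle law. For $\theta>0$ it is the law of $\theta(Y-\theta^{-2})$, where $Y$ is free Poisson with rate $\theta^{-2}$. The support of $Y$ has right endpoint $(1+\theta^{-1})^2$. In both cases the support is therefore compact, with right endpoint $\theta+2$.

**Lemma A.1.** *Let $Z$ be as in (11) and $Z_p=d^{-1}\operatorname{tr}_CZ^p$. If $d\to\infty$ and $d/\sqrt N\to\theta<\infty$, then $\varphi(Z_p)\to m_p$ and $\varphi(Z_p^2)\to m_p^2$ for every $p$.*

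*Proof.* Write
$$Z=\frac1{d\sqrt N}\sum_i\sum_{g\ne0}(\overline{W_g})_{M_i}\otimes(W_g)_C .$$
Expand $\varphi(Z_p)=\varphi(Z^p)$ as a sum over sequences $(i_s,g_s)_{s\le p}$. Let $\pi$ be the partition that records which of the $i_s$ coincide. There are $(1+o(1))N^{|\pi|}$ index sequences for each $\pi$.

A term vanishes unless the $g_s$ sum to zero on every block. In particular, $\pi$ has no singletons. The solutions of these constraints form a group $G_\pi$ of order $d^{2(p-|\pi|)}$. The excluded solutions, in which some $g_s=0$, make up a fraction of at most $p/d^2$.

We have $W_gW_h=e^{2\pi\mathrm i[g,h]/d}W_hW_g$ for a non-degenerate alternating form $[\cdot,\cdot]$ on $\mathbb Z_d^2$. Order the blocks of $\pi$ arbitrarily and sort the product on $C$ accordingly. The scalar arising from each block cancels against its conjugate on $M$. The term is thus
$$\chi_\pi(g)=\exp\Bigl(\frac{2\pi\mathrm i}d\sum[g_s,g_t]\Bigr),$$
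where the sum runs over pairs $s<t$ such that the block of $s$ comes after that of $t$.

If $\pi$ is non-crossing, removing interval blocks one at a time shows that $\chi_\pi=1$. Otherwise there are $s_1<t_1<s_2<t_2$ with $s_1,s_2$ in one block and $t_1,t_2$ in another. Shift $(g_{s_1},g_{s_2},g_{t_1},g_{t_2})$ by $(u,-u,v,-v)$. This preserves $G_\pi$. It changes the sum in the exponent by $[u,v]$, plus terms linear in $u$ or in $v$ alone. Averaging over $v$ gives zero for all but one value of $u$. So the average of $\chi_\pi$ over $G_\pi$ has modulus at most $d^{-2}$.

The partition $\pi$ therefore contributes
$$\bigl(d/\sqrt N\bigr)^{p-2|\pi|}\bigl(\mathbf 1[\pi\text{ is non-crossing}]+o(1)\bigr).$$
The prefactor is bounded because $|\pi|\le p/2$. This proves the first limit.

The expansion of $\varphi(Z_p^2)$ runs over partitions of $\{1,\dots,2p\}$, with the additional constraint $g_1+\dots+g_p=0$. If some block meets both halves, this constraint holds on only a fraction $d^{-2}$ of $G_\pi$, so the contribution tends to zero. For all other partitions the sum over $g$ factorises between the halves, and the total tends to $m_p^2$. $\square$
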